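# Inference of graphon centralities: Optimal recovery from a single sparse network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The centrality functions of a graphon describe the importance of nodes without the randomness of any one realization of a network. Existing guarantees for recovering them require diverging degrees, and at bounded degree the graphon itself cannot be estimated. We determine the minimax risk for estimating the degree, eigenvector, Katz and PageRank centrality functions from one graph with $N$ nodes and degree scale $d$. The result holds for every $d$ and needs no smoothness. In all four cases the risk has order
$$\min\Big\{1,\frac{\log(1+\sqrt{\log N/d})}{\log N}\Big\}+N^{-1/4}.$$
Uniformly consistent estimation is therefore possible exactly when $d\ge N^{-o(1)}$, which includes graphs in which almost every node is isolated. We then turn to individual nodes. For piecewise Lipschitz graphons bounded away from zero, a Bayesian block model reproduces the posterior law of a node's centrality that an oracle knowing the graphon would compute from the whole graph. It does so at the optimal rate for all $d\le\log N$. Finally, we characterize the centralities that can be estimated at every constant degree.

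## 1 Introduction

Networks of friendships, trade or protein interactions are routinely summarized by ranking their nodes with a centrality measure. The recorded graph, however, is one random outcome of the process that formed it. A score computed from it mixes the standing of a node with its luck.

Avella-Medina, Parise, Schaub and Segarra [1] separated the two by defining centralities on the graphon that generates the network. For a piecewise Lipschitz graphon, they showed that the centralities of a sample with $N$ nodes and degrees of order $d$ lie within
$$O\big(\sqrt{\log N/d}+(\log N/N)^{1/4}\big)\tag{1}$$
of the centrality function; see also [2]. They asked how these functions are best estimated from data, what can be said at bounded degree, and whether their rates are optimal. We answer these questions in the minimax sense.

Graphon estimation does not provide the answer. Its consistency theorems need $d\to\infty$ [3], [4], and for each fixed $d$ there are distinct graphons whose samples cannot be told apart reliably [5].

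The closest earlier work is that of Bickel, Chen and Levina [6]. They proved that the density of any fixed tree can be estimated at bounded degree, and that such densities determine the joint law of the iterated degrees. They noted that the inversion is ill-conditioned, and their distributional estimates assume $d\to\infty$. Recent limit theory for degree distributions assumes $d\gg\log N$ [7].

For degree centrality alone, the problem resembles the estimation of a mixing distribution from independent counts. There the rates $(d\log N)^{-1/2}$ and $\log\log N/\log N$ are known for binomial [8] and Poisson [9] mixtures, respectively. We borrow the moment-matching approach of that literature. The other three centralities depend on the whole graphon, and no such counts are available for them.

Our node-level result belongs to the empirical Bayes program of Robbins [10]. For independent observations, regret is commonly controlled through the distance between marginal densities [11]; see [12], [13] for recent results on posterior moments and Bayesian procedures. Empirical Bayes methods have also been proposed for block models [14]. In our setting the data form a single dependent sample, and the oracle uses all of it.

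### 1.1 Motivation

Consider a large network in which a typical node has five neighbors. Observed degrees fluctuate by a constant factor around their latent values, however large $N$ is. The largest adjacency eigenvalue diverges because of a few nodes of high degree, so the Katz series with a fixed parameter eventually diverges. The graphon cannot be estimated consistently either.

An analyst may still ask two questions. How is importance distributed across the network? And, given everything observed, what should be believed about the importance of a particular node?

Both can be answered because the four centralities depend on the graphon only through trees, and trees are the subgraphs that a sparse sample contains in abundance. A fitted model can thus be wrong about the graphon and still be right about the centralities and their uncertainty.

### 1.2 Contributions and article structure

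1) We find the minimax rate for all four centrality functions at every sparsity, and attain it in randomized polynomial time (Theorem 1).

2) We prove that a Bayesian block model reproduces the oracle posterior of a node's centrality, at the optimal rate when $d\le\log N$ (Theorem 2). The main tool is a regret inequality for random graphs (Proposition 1). It assumes no decay of correlations, so it also applies at phase transitions.

3) We show that a continuous feature of a graphon can be estimated at every constant degree if and only if tree densities determine it (Theorem 3).

Section 2 fixes the setting, and Section 3 expands centralities in trees. Sections 4–6 contain the three theorems. Section 7 lists open questions, and Appendix A proves two technical lemmas.

*Notation:* We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2([0,1])$. The letter $C$ denotes large constants that may change between occurrences. They depend only on the centrality and on the fixed parameters $\alpha,\beta,\eta,K,L$ below. Graphs on $[N]=\{1,\dots,N\}$ are identified with their edge sets.

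## 2 Preliminaries

### 2.1 Graphons and centrality functions

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its operator $(\mathbb Wf)(x)=\int W(x,y)f(y)\,dy$ satisfies $\|\mathbb Wf\|_\infty\le\|f\|$. Let $\lambda$ be its largest eigenvalue and $\varphi\ge0$ a corresponding unit eigenfunction. Let $\lambda_2\ge0$ be the top of the spectrum on $\varphi^\perp$, and let $\mathbb D$ denote multiplication by $\mathbb W1$.

Each centrality function of [1] can be written as
$$c_W=a+\mathbb Wg.\tag{2}$$
For eigenvector centrality $c_W=\varphi$, so $a=0$ and $g=\varphi/\lambda$. For the other three, $g$ solves $\mathbb Mg=b$, with the following data.

| Centrality | $a$ | $b$ | $\mathbb M$ |
|---|---|---|---|
| Degree | $0$ | $1$ | $\mathbb I$ |
| Katz, $\alpha>0$ | $1$ | $\alpha$ | $\mathbb I-\alpha\mathbb W$ |
| PageRank, $0<\beta<1$ | $1-\beta$ | $\beta(1-\beta)$ | $\mathbb D-\beta\mathbb W$ |

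Fix one centrality and a number $0<\eta\le\min\{1,1/\alpha\}/16$, where $\alpha=1$ outside the Katz case.

**Assumption 1 (Non-degeneracy).** For eigenvector centrality, $\lambda-\lambda_2\ge\eta$. For Katz centrality, $\alpha\lambda\le1-\eta$. For PageRank, $\mathbb W1\ge\eta$. Nothing is required for degree centrality. We call the resulting class $\mathcal W_\eta$.

For the three centralities in the table, $\mathbb T=\mathbb I-\mathbb M$ satisfies
$$\|\mathbb T^jf\|_\infty\le Ce^{-j/C}\|f\|_\infty.\tag{3}$$
For Katz centrality and $j\ge1$, the left side is at most $\alpha(1-\eta)^{j-1}\|f\|_\infty$. For PageRank, $\mathbb T$ preserves positivity and $\mathbb T1\le1-(1-\beta)\eta$. Hence $\mathbb M^{-1}$ is bounded in the supremum norm.

For eigenvector centrality, $\lambda\ge\eta$ and $\|\varphi\|_\infty\le1/\lambda$, and so $\langle1,\varphi\rangle\ge\eta$. In all four cases $\|g\|_\infty\le B_0$ for a constant $B_0\ge1$. Put $B=1+2B_0$.

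### 2.2 Sampled graphs and the loss

Let $u_1,\dots,u_N$ be independent and uniform on $[0,1]$. Given these latent variables, the graph $G$ contains each pair $e=\{i,j\}$ independently with probability $\kappa W_e$, where $W_e=W(u_i,u_j)$. The scale $\kappa\in(0,1]$ is known, and $d=N\kappa$. Only $G$ is observed.

Since the latent variables are hidden, $c_W$ is identifiable at most up to rearrangement. We therefore estimate the law $\mu_W$ of $c_W(u_1)$, whose quantile function is the increasing rearrangement of $c_W$. The loss $D(\mu,\nu)$ is the $L^2$ distance between quantile functions, that is, the quadratic Wasserstein distance. Rearrangement contracts $L^2$ distances, so (1) also bounds this loss.

For a probability measure $\mu$ on $[-B,B]$, let $\mathcal F\mu(t)=\int e^{\mathrm itx}d\mu(x)$ and $\omega=\pi/(2B)$. For $y\in\mathbb C^k$ put
$$\|\mu-y\|_k^2=\sum_{j=1}^kj^{-4}|\mathcal F\mu(j\omega)-y_j|^2.$$
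We write $\|\mu-\nu\|_k$ when $y_j=\mathcal F\nu(j\omega)$. A probability measure on $[-B,B]$ that minimizes $\|\cdot-y\|_k$ is called a *fit* of $y$.

**Lemma 1.** *For probability measures $\mu,\nu$ on $[-B,B]$ and $k\ge1$,*
$$D(\mu,\nu)^2\le Ck^{-2}+C\|\mu-\nu\|_k.$$
*Consequently, a fit $\hat\mu$ of $y$ satisfies $D(\hat\mu,\mu)^2\le Ck^{-2}+C\|\mu-y\|_k$ for every such $\mu$.*

The proof is in Appendix A. It combines an inequality of Rio [15] with weighted moment matching, used for the first Wasserstein distance in [16].

## 3 Expanding centralities in trees

### 3.1 Tree polynomials

A *rooted forest* $F$ has one distinguished vertex, and no other vertex is isolated. Its rooted density $t_F(W,x)$ is the integral of $\prod_{ij\in F}W(x_i,x_j)$ with the root variable fixed at $x$. Its density is $t_F(W)=\int t_F(W,x)\,dx$. The path densities are $w_m(W)=\langle1,\mathbb W^m1\rangle$.

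A *tree polynomial* is a finite formal sum $P=\sum_Tp_Tt_T$ over rooted trees. Its *degree* is the largest number of edges of a tree in it, and its *weight* is $|P|=\sum_T|p_T|$. Multiplication glues trees at their roots, so degrees add and weights are submultiplicative. Applying $\mathbb W$ raises the degree by one and preserves the weight.

Call $W$ *compatible* with $\hat w\in\mathbb R^M$ if $|w_m(W)-\hat w_m|\le4^{-M}$ for $1\le m\le M$.

**Lemma 2.** *Let $M\ge C$ and $\hat w\in\mathbb R^M$. From $M$ and $\hat w$ alone one can construct tree polynomials $f_m$, for $0\le m\le M$, and $P_t$, for $|t|\le M/C$, with*
$$\deg f_m\le m,\quad |f_m|\le C^{m+1},\qquad \deg P_t\le M,\quad |P_t|\le C^M.$$
*For every $W\in\mathcal W_\eta$ compatible with $\hat w$,*
$$\|f_m(W,\cdot)-c_W\|_\infty\le Ce^{-m/C},\qquad \|P_t(W,\cdot)-e^{\mathrm itc_W}\|_\infty\le Ce^{-M/C}.$$

Trees with $M$ edges thus resolve frequencies of order $M$, with no logarithmic loss. This is why the three global centralities are no harder to estimate than degrees.

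*Proof.* For the centralities in the table, take $f_m=a+b\sum_{j<m}\mathbb W\mathbb T^j1$ and use (3).

For eigenvector centrality, let $s=\langle1,\varphi\rangle\in[\eta,1]$ and $\vartheta=1-\eta/2$. The operator $\mathbb I+\mathbb W$ is positive semidefinite, and its norm on $\varphi^\perp$ is at most $\vartheta(1+\lambda)$. Hence, for $m\ge1$,
$$\Big\|\frac{\mathbb W(\mathbb I+\mathbb W)^{m-1}1}{s\lambda(1+\lambda)^{m-1}}-\varphi\Big\|_\infty\le\eta^{-2}\vartheta^{m-1}.\tag{4}$$
It remains to replace the unknown scalars. Let $\hat w_0=1$ and $z_m=\sum_j\binom mj\hat w_j$. By compatibility, $z_m$ is within $2^{-M}$ of $\langle1,(\mathbb I+\mathbb W)^m1\rangle$. Therefore $z_m=(1+\lambda)^m(s^2+O(\vartheta^m))$, and
$$\hat\lambda=\frac{z_M}{z_{M-1}}-1=\lambda+O(\vartheta^M),\qquad \hat s=\sqrt{z_M(1+\hat\lambda)^{-M}}=s+O(M\vartheta^M).$$
Clip both numbers to $[\eta,1]$, setting them to $1$ if undefined. Let $f_0=0$, and let $f_m$ be the polynomial in (4) with $\hat\lambda,\hat s$ in place of $\lambda,s$. The substitution multiplies it by $1+O(M\vartheta^M)$, which proves the claims about $f_m$.

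For all four centralities, now define
$$\Psi(z)=f_0+\sum_{m=1}^M(f_m-f_{m-1})z^m,\qquad e^{\mathrm it\Psi(z)}=\sum_{m\ge0}E_mz^m,\qquad P_t=\sum_{m\le M}E_m.$$
Since $f_0$ is a constant, each $E_m$ is a tree polynomial of degree at most $m$. There is a constant $z_+>1$ such that $\|\Psi(z)\|_\infty\le C$ for $|z|\le z_+$. Cauchy's estimate gives $\|E_m\|_\infty\le e^{C|t|}z_+^{-m}$. As $\Psi(1)=f_M$,
$$\|P_t-e^{\mathrm itc_W}\|_\infty\le Ce^{C|t|}z_+^{-M}+C|t|e^{-M/C}.$$
This is exponentially small in $M$ when $|t|/M$ is below a suitable constant.

Finally, choose a constant $z_-\in(0,1)$ with $\sum_m|f_m-f_{m-1}|z_-^m\le C$. Submultiplicativity gives $|E_m|\le e^{C|t|}z_-^{-m}$, so $|P_t|\le C^M$. ∎

### 3.2 Counting forests in the sample

Let $F$ have $m\ge1$ edges, and hence at most $2m+1$ vertices. Let $\phi$ be a uniformly random injection of its vertices into $[N]$. Write $\phi F$ for the image edge set and $W_\phi=\prod_{e\in\phi F}W_e$. Define
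$$\hat t_F=\kappa^{-m}\Pr\nolimits_\phi[\phi F\subseteq G],\qquad U_F=\mathbb E_\phi W_\phi,\qquad U_{F,v}=\mathbb E_\phi[W_\phi\mid\phi(\text{root})=v].$$
Then $\mathbb E[\hat t_F\mid u]=U_F$ and $\mathbb E\hat t_F=t_F(W)$. For the tree with no edges, put $\hat t_F=1$.

**Lemma 3.** *Let $N>2m$ and $\Gamma_m=11m^2(1+4m/d)^m/N$. For every graphon, $\operatorname{Var}\hat t_F\le\Gamma_m$. Moreover, each of the variables $Z=(U_F-\hat t_F)_+$ and $Z=|U_{F,v}-t_F(W,u_v)|$ satisfies*
$$\Pr[Z>s]\le2e^{-s^2/(2\Gamma_m)}\qquad(s>0).\tag{5}$$

*Proof.* Let $\psi$ be an independent copy of $\phi$, and let $J=|\phi F\cap\psi F|$. To bound $\mathbb E\binom Jj$, choose $j$ edges of $\phi F$, and for each an oriented edge of $F$ that $\psi$ maps onto it. There are at most $\binom mj(2m)^j$ choices. Each feasible choice prescribes $\psi$ on at least $j+1$ vertices, because $F$ is a forest. Thus
$$\mathbb E[\kappa^{-J}1_{J\ge1}]\le\sum_{j\ge1}\kappa^{-j}\binom mj(2m)^j\Big(\frac2N\Big)^{j+1}\le\frac2N\Big(1+\frac{4m}d\Big)^m.\tag{6}$$

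Copies of $F$ on disjoint vertex sets appear independently. Any other pair has normalized joint probability at most $\kappa^{-J}$. The images of $\phi$ and $\psi$ share a vertex with probability at most $9m^2/N$. Together with (6), this bounds the variance.

Janson's inequality [17, Theorem 2.14] states that a subgraph count $X$ with independent edges satisfies $\Pr[X\le\mathbb EX-s]\le e^{-s^2/(2\bar\Delta)}$. Here $\bar\Delta$ sums the joint probabilities over ordered pairs of copies that share an edge. Conditionally on $u$, the normalized value of $\bar\Delta$ is bounded by (6). This gives the first tail bound.

Given $u_v$, the variable $U_{F,v}$ has mean $t_F(W,u_v)$. Changing any other latent variable moves it by at most $2m/(N-1)$. The bounded differences inequality gives the second tail bound. ∎

From now on, put
$$\ell=\frac{\log N}{\log(2+\log N/d)},\qquad M=\lfloor\gamma\ell\rfloor,$$
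where $\gamma\le1/120$ is a small constant. Since $\ell\le2\log N$, we have $(1+8M/d)^{2M}\le N^{2\gamma}$. Therefore
$$\Gamma_m\le CN^{-1+3\gamma}\quad(m\le2M),\qquad C^M\le N^{2\gamma\log C}.\tag{7}$$
The base of each factor $C^M$ below is independent of $\gamma$. The choice of $\gamma$ can therefore make every such factor an arbitrarily small power of $N$.

## 4 Estimation of centrality functions

**Theorem 1 (Minimax rate at every sparsity).** *For each of the four centralities, all $N\ge3$ and all $d\in(0,N]$,*
$$\frac{r(N,d)}C\le\inf_{\hat\mu}\sup_{W\in\mathcal W_\eta}\big(\mathbb E\,D(\hat\mu,\mu_W)^2\big)^{1/2}\le C\,r(N,d),$$
*where the infimum is over all estimators based on $G$, and*
$$r(N,d)=\min\Big\{1,\frac{\log(1+\sqrt{\log N/d})}{\log N}\Big\}+N^{-1/4}.$$
*The lower bound already holds over rank-one graphons that are piecewise Lipschitz and at least $\eta$.*

**Remark 1.** The rate is $\log\log N/\log N$ at any constant degree. For $d\ge\log N$ it is $(d\log N)^{-1/2}+N^{-1/4}$. It tends to zero exactly when $d\ge N^{-o(1)}$. In comparison, the empirical degree centrality of a sample from $W\equiv1/2$ has error of order $d^{-1/2}$, which is suboptimal whenever $d=o(\sqrt N)$.

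We prove the upper bound separately below and above $d=C_0\log N$, where $C_0$ is the constant of Lemma 4. The loss of a fit is bounded, so we may assume that $N$ is large.

### 4.1 Low degrees

Let $d\le C_0\log N$. Then $r(N,d)$ has the order of $\min\{1,1/\ell\}$, so we may assume that $M$ exceeds any given constant.

There are at most $4^{M+1}$ rooted trees with at most $M$ edges. By Lemma 3, (7) and Chebyshev's inequality, with probability at least $1-CN^{-1/4}$ all of them satisfy
$$|\hat t_T-t_T(W)|\le N^{-1/4}\le4^{-M}.$$
Apply Lemma 2 with the empirical path densities as $\hat w$. Let $k$ be the largest integer for which the lemma supplies $P_{k\omega}$, so that $k\ge M/C$. For $j\le k$, define $y_j$ by replacing each $t_T$ in $P_{j\omega}$ with $\hat t_T$. On the event above,
$$|y_j-\mathcal F\mu_W(j\omega)|\le Ce^{-M/C}+C^MN^{-1/4}.$$
Let $\hat\mu$ be a fit of $y$. Lemma 1 and (7) give
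$$\mathbb E\,D(\hat\mu,\mu_W)^2\le CM^{-2}+Ce^{-M/C}+CN^{-1/8}\le C\ell^{-2}.$$

### 4.2 High degrees

Split the nodes into a set $V_1$ of size $n=\lceil N/2\rceil$ and its complement $V_0$. An empirical version of $g$ computed on $V_1$ has errors of order $d^{-1/2}$. The next lemma, proved in Appendix A, shows that these errors largely cancel when the vector is inserted in (2).

**Lemma 4.** *There is a constant $C_0$ with the following property. For $d\ge C_0\log N$, one can compute $\xi\in[-2B_0,2B_0]^{V_1}$ from the subgraph on $V_1$ so that, for every $W\in\mathcal W_\eta$, the function*
$$\tilde c(x)=a+\frac1n\sum_{i\in V_1}W(x,u_i)\xi_i$$
*satisfies $\mathbb E\|\tilde c-c_W\|^2\le C(d^{-2}+N^{-1})$.*

Let $\tilde\mu$ be the image of Lebesgue measure under $\tilde c$. It is supported in $[-B,B]$. For $v\in V_0$ define the observable quantity
$$\Phi_v(t)=e^{\mathrm ita}\prod_{i\in V_1:\ \{i,v\}\in G}\Big(1+\frac{\mathrm it\xi_i}{n\kappa}\Big).$$
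Condition on the latent variables and edges inside $V_1$. The variables $\Phi_v(t)$ are then independent and identically distributed. For $t^2\le CN$, their mean is
$$\int e^{\mathrm ita}\prod_{i\in V_1}\Big(1+\frac{\mathrm itW(x,u_i)\xi_i}n\Big)dx=\mathcal F\tilde\mu(t)+O(t^2/N).$$
Their second absolute moment is at most $\prod_i\big(1+\kappa t^2\xi_i^2/(n\kappa)^2\big)\le e^{Ct^2/d}$.

Let $y_j$ be the average of $\Phi_v(j\omega)$ over $v\in V_0$, for $j\le k=\lfloor\min\{\gamma\sqrt{d\log N},N^{1/4}\}\rfloor$. Splitting the following sum at $j=\sqrt d$, we obtain for small $\gamma$
$$\mathbb E\|\tilde\mu-y\|_k^2\le C\sum_{j\le k}j^{-4}\Big(\frac{e^{Cj^2/d}}N+\frac{j^4}{N^2}\Big)\le\frac CN\big(1+N^{1/10}d^{-3/2}\big).$$
Let $\hat\mu$ be a fit of $y$. Since $D(\tilde\mu,\mu_W)\le\|\tilde c-c_W\|$, Lemmas 1 and 4 give
$$\mathbb E\,D(\hat\mu,\mu_W)^2\le C\Big(\frac1{d\log N}+N^{-1/2}+N^{-9/20}d^{-3/4}\Big).$$
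The last term is at most $N^{-1/2}$ if $d\ge N^{1/15}$, and at most $C/(d\log N)$ otherwise. This completes the upper bound.

**Remark 2.** Both estimators run in randomized polynomial time. Color coding approximates the number of copies of a tree with $O(\log N)$ edges to relative error $1/N$ [18]. Restricting the fit to a grid of mesh $1/N$ makes it a convex quadratic program. Neither approximation changes the rate.

### 4.3 The lower bound

Let $\theta_0=\frac12\min\{1,\alpha^{-1/2}\}$. Take a probability measure $\nu$ on $[\theta_0/2,3\theta_0/2]$, with quantile function $\theta$ and first two moments $m_1,m_2$. The graphon $W_\nu(x,y)=\theta(x)\theta(y)$ is at least $\eta$ and belongs to $\mathcal W_\eta$. Its degree, eigenvector, Katz and PageRank centralities are
$$m_1\theta,\qquad \frac\theta{\sqrt{m_2}},\qquad 1+\frac{\alpha m_1\theta}{1-\alpha m_2},\qquad 1-\beta+\frac{\beta\theta}{m_1}.\tag{8}$$
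Each is affine in $\theta$, with slope at least $1/C$. By Le Cam's two-point method, it suffices to find, for each term of $r$, two measures whose centrality laws are that far apart and whose graph laws are within $1/2$ in total variation.

*The logarithmic term.* Put $y=\log N/d$ and $y_+=\max\{1,y\}$, and set
$$h=\frac{\theta_0}2\min\{1,\sqrt y\},\qquad k=3+\Big\lceil\frac{4\log N}{\log(ey_+)}\Big\rceil.$$
Define $\psi(\cos z)=\operatorname{sign}\sin((k+1)z)$ for $z\in(0,\pi)$. Classically, $\psi$ is orthogonal on $[-1,1]$ to every polynomial $P$ of degree below $k$. Indeed, $P(\cos z)\sin z$ has frequencies at most $k$, whereas those of $\psi(\cos z)$, as a sine series, are multiples of $k+1$.

Let $\nu_\pm$ be the law of $\theta_0+hX_\pm$, where $X_\pm$ has density $\frac12\pm\frac14\psi$ on $[-1,1]$. The two measures have the same moments of order below $k$, and their quantile functions are $1$-Lipschitz.

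The difference of the distribution functions of $X_\pm$ is linear with slope $\pm\frac12$ on each of $k+1$ intervals. An interval of length $s$ contributes at least $s^2/8$ to its $L^1$ norm. Hence $D(\nu_+,\nu_-)\ge h/(2k+2)$. By (8), the centrality laws are at least $h/(Ck)$ apart, which has the order of the first term of $r$.

To compare the graph laws, switch the distribution of the node weights from $\nu_+$ to $\nu_-$ one node at a time. Given the other weights $\theta_i$, a switch affects only the edges at that node. Let $P_\theta=\bigotimes_i\mathrm{Bernoulli}(\kappa\theta\theta_i)$ be their law. Then
$$\sum\frac{P_\theta P_{\theta'}}{P_{\theta_0}}=\prod_i\big(1+b_i(\theta-\theta_0)(\theta'-\theta_0)\big),\qquad b_i=\frac{\kappa\theta_i}{\theta_0(1-\kappa\theta_0\theta_i)}\le3\kappa.$$
Integrate both $\theta$ and $\theta'$ against $\nu_+-\nu_-$. Its $j$th moment about $\theta_0$ vanishes for $j<k$ and is always at most $h^j$ in absolute value. By Cauchy–Schwarz, the total variation distance $\tau$ caused by one switch satisfies
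$$4\tau^2\le\sum_{j\ge k}\frac{(3dh^2)^j}{j!}\le\Big(\frac{3edh^2}k\Big)^k\le N^{-2}.$$
Here we used $3edh^2/k\le\log(ey_+)/(4y_+)\le(ey_+)^{-1/2}$. The $N$ switches together cost at most $1/2$.

*The term $N^{-1/4}$.* Take two measures on $\{\theta_0/2,3\theta_0/2\}$ that give the first point mass $\frac12$ and $\frac12+\frac1{4\sqrt N}$, respectively. The two laws of the $N$ weights have chi-square divergence at most $e^{1/4}-1$, so the graph laws are within $1/2$.

The affine maps in (8) differ by $O(N^{-1/2})$. For large $N$, the two centrality functions therefore differ by at least $1/C$ on an interval of length $1/(4\sqrt N)$. Their distance is at least $N^{-1/4}/C$. For bounded $N$, the first construction already gives a constant lower bound. This proves Theorem 1. ∎

## 5 Convergence of node posteriors

At bounded degree, the centrality of a given node generally remains uncertain even if $W$ is known. Everything that can be said about it is contained in the *oracle posterior*
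$$\pi_v=\text{the conditional law of }c_W(u_v)\text{ given }G.$$
We now recover $\pi_v$ without knowing $W$, under regularity conditions taken from [1].

**Assumption 2 (Regular graphon).** We have $W\ge\eta$. Moreover, $[0,1]$ splits into at most $K+1$ intervals such that $W$ is $L$-Lipschitz on the product of any two. Here $K,L\ge1$ are fixed.

**Definition 1 (Block model posterior).** Let $H=\lceil N^{1/5}\rceil+K$. Let $\mathcal S$ consist of the step graphons in $\mathcal W_{\eta/2}$ that have at most $H$ interval blocks, block lengths proportional to integers in $[HN]$, and values in $N^{-1}\mathbb Z\cap[\eta,1]$. Under the law $Q$, draw $W'$ uniformly from $\mathcal S$ and then sample $(u,G)$ from $W'$. Let $\pi'_v$ be the conditional law of $c_{W'}(u_v)$ given $G$ under $Q$.

An expectation without a subscript always refers to the true graphon $W$. In this section the constant $B$ is that of the class $\mathcal W_{\eta/2}$.

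**Theorem 2 (Convergence to the oracle posterior).** *Let $N\ge C$ and $d\le N^{1/10}$. For each of the four centralities, the following hold.*

1) *Uniformly over $W$ satisfying Assumptions 1 and 2,*
$$\frac1N\sum_v\mathbb E\,D(\pi'_v,\pi_v)^2\le C\min\{1,\ell^{-2}\}.$$

2) *Uniformly over the same graphons, for $j=1,2$,*
$$\frac1N\sum_v\mathbb E\Big(\int x^j\,d\pi'_v-\int x^j\,d\pi_v\Big)^2\le Ce^{-\ell/C}.$$

3) *If $d\le\log N$, the bound in 1) has order $r(N,d)^2$. No estimators of the $\pi_v$ improve it, uniformly over this class, by more than a constant factor.*

Let $p$ and $q$ be the probability mass functions of $G$ under $W$ and under $Q$. We first bound the divergence between them by a quantity well below $\sqrt N$.

**Lemma 5.** *Under the hypotheses of Theorem 2 and Assumptions 1 and 2, $\sum_Gp(G)^2/q(G)\le e^R$ with $R=CN^{2/5}\log N$.*

*Proof.* Cut $[0,1]$ at the multiples of $1/\lceil N^{1/5}\rceil$ and at the breakpoints of $W$. This gives at most $H$ intervals, with lengths $s_1,s_2,\dots$. Let $W^\circ$ be the step graphon whose block lengths $s_i^\circ$ are proportional to $\lceil HNs_i\rceil$. Its values $U(\cdot,\cdot)$ are the block averages of $W$, rounded up to multiples of $1/N$.

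Then $s_i\le(1+1/N)s_i^\circ$, and the endpoints of the intervals move by at most $2/N$. Hence $W^\circ-W$ tends to zero in $L^2$, uniformly over the class. Since $W^\circ\ge\eta$, Weyl's inequality shows that $W^\circ\in\mathcal S$ for large $N$.

Let $\sigma_i$ be the label of the interval containing $u_i$. Let $u'$ be a conditionally independent copy of $u$ given $\sigma$, and write $U_{ij}=U(\sigma_i,\sigma_j)$. If $p^\circ$ denotes probabilities under $W^\circ$, then
$$\sum_G\frac{p(G\mid\sigma)^2}{p^\circ(G\mid\sigma)}=\mathbb E\Big[\prod_{i<j}(1+\kappa X_{ij})\,\Big|\,\sigma\Big]\le\mathbb E\big[e^{\kappa\sum_{i<j}X_{ij}}\mid\sigma\big],\tag{9}$$
where the factors are nonnegative and
$$X_{ij}=\frac{(W(u_i,u_j)-U_{ij})(W(u_i',u_j')-U_{ij})}{U_{ij}(1-\kappa U_{ij})}.$$
We have $|X_{ij}|\le CN^{-2/5}$ and $\mathbb E[X_{ij}\mid\sigma]\le CN^{-2}$. Changing one pair $(u_i,u_i')$ moves the exponent by at most $CdN^{-2/5}$. The exponential form of the bounded differences inequality bounds (9) by $\exp(C+Cd^2N^{1/5})\le\exp(CN^{2/5})$.

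The label probabilities satisfy $p(\sigma)\le e\,p^\circ(\sigma)$, and forgetting the labels can only decrease the divergence. Thus $\sum_Gp^2/p^\circ\le\exp(CN^{2/5})$. Finally, $q\ge p^\circ/|\mathcal S|$ and $\log|\mathcal S|\le CH^2\log N$. ∎

This bound still allows $p$ and $q$ to be nearly singular. The next inequality shows that their posteriors must nevertheless agree on forests.

**Proposition 1 (Regret inequality for graphs).** *Let $W$ be a positive graphon, and let $Q$ arise from any finitely supported prior on positive graphons. Suppose that $\sum_Gp^2/q\le e^R$ with $R\ge1$, and that $d\le\sqrt N$. If the rooted forest $F$ has $m\ge1$ edges and $\Gamma_m\le1$, then*
$$\frac1N\sum_v\mathbb E\Big(\mathbb E[t_F(W,u_v)\mid G]-\mathbb E_Q[t_F(W',u_v)\mid G]\Big)^2\le CR\sqrt{\Gamma_m},$$
*with an absolute constant $C$.*

*Proof.* Write $\Gamma=\Gamma_m$ and $\Lambda=\log(p/q)$. Since $\mathbb Ee^{\Lambda}\le e^R$ and $\mathbb Ee^{-\Lambda}=1$, we have
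$$\mathbb E\Lambda\le R,\qquad\mathbb E\Lambda^2\le CR^2.$$
If a variable $Z\ge0$ satisfies (5) under $Q$, then $\mathbb E_Qe^{Z^2/(4\Gamma)}\le3$. Apply the entropy inequality $\mathbb Ef\le\mathbb E\Lambda+\log\mathbb E_Qe^f$ to $f(G)=\mathbb E_Q[Z^2\mid G]/(4\Gamma)$. With Jensen's inequality, this gives
$$\mathbb E\,\mathbb E_Q[Z^2\mid G]\le CR\Gamma.\tag{10}$$

*Step 1: Posterior means are ratios of probabilities.* If $\phi F\cap G=\emptyset$, define
$$\rho(G,\phi)=\frac{p(G\cup\phi F)}{\kappa^mp(G)}=\mathbb E\Big[\prod_{e\in\phi F}\frac{W_e}{1-\kappa W_e}\,\Big|\,G\Big].$$
This is a graph version of Robbins' formula [10]. Define $\rho'$ in the same way from $q$. If $\phi F$ meets $G$, put $\rho=\rho'=0$.

Let $\rho_0=\mathbb E[W_\phi\mid G]$ and $\rho'_0=\mathbb E_Q[W'_\phi\mid G]$. The hypotheses give $m\kappa\le\sqrt{\Gamma/11}$. Hence $\rho,\rho'\le2$, and both $|\rho-\rho_0|$ and $|\rho'-\rho'_0|$ are at most
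$$\Delta=2m\kappa+1_{\{\phi F\cap G\ne\emptyset\}}.$$
A bar will denote the average over $\phi$. We have $\bar\Delta\le2m\kappa+m|G|/\binom N2$, so $\mathbb E\bar\Delta^2\le C\Gamma$. Also $\hat t_F-\bar\rho_0=\mathbb E[\hat t_F-U_F\mid G]$, whose second moment is at most $\Gamma$ by Lemma 3. Therefore
$$\mathbb E(\hat t_F-\bar\rho)^2\le C\Gamma.\tag{11}$$

*Step 2: The two ratios are close.* Substituting $G\cup\phi F$ for $G$ shows that, for every function $f$ of graphs,
$$\mathbb E\,\mathbb E_\phi[\rho(G,\phi)f(G\cup\phi F)]=\mathbb E[\hat t_Ff(G)].\tag{12}$$
Wherever $\rho>0$, we have $\log(\rho/\rho')=\Lambda(G\cup\phi F)-\Lambda(G)$. By (12), (11) and Cauchy–Schwarz,
$$\mathbb E\,\mathbb E_\phi\Big[\rho\log\frac\rho{\rho'}\Big]=\mathbb E[(\hat t_F-\bar\rho)\Lambda]\le CR\sqrt\Gamma.$$
We also need to compare total masses. Taking $f=1$ in (12), and then using Lemma 3 and (10),
$$\mathbb E[\bar\rho'-\bar\rho]=\mathbb E[\bar\rho'-\hat t_F]\le\mathbb E\bar\Delta+\mathbb E\,\mathbb E_Q[(U_F-\hat t_F)_+\mid G]\le C\sqrt{R\Gamma}.$$
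Inside $\mathbb E_Q$, the variables $U_F$ and $U_{F,v}$ are formed from $W'$. For $\rho,\rho'\in(0,2]$,
$$(\rho-\rho')^2\le8(\sqrt\rho-\sqrt{\rho'})^2\le8\Big(\rho\log\frac\rho{\rho'}-\rho+\rho'\Big).$$
Combining these bounds with $\Delta^2\le2\Delta$ gives $\mathbb E\,\mathbb E_\phi(\rho_0-\rho'_0)^2\le CR\sqrt\Gamma$.

*Step 3: Fix the root.* Average over the injections that send the root to $v$. Jensen's inequality yields
$$\frac1N\sum_v\mathbb E\big(\mathbb E[U_{F,v}\mid G]-\mathbb E_Q[U_{F,v}\mid G]\big)^2\le CR\sqrt\Gamma.$$
By Lemma 3 and (10), replacing $U_{F,v}$ with the rooted density in both terms has mean square cost at most $CR\Gamma$. ∎

*Proof of Theorem 2.* For 1) and 2) we may assume $M\ge C$, since all centralities are bounded. Write $\|X_v\|_*^2=N^{-1}\sum_v\mathbb E|X_v|^2$ and $\delta=N^{-1/24}$. By Lemma 5, (7) and Proposition 1, every rooted forest with at most $2M$ edges satisfies
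$$\big\|\mathbb E[t_F(W,u_v)\mid G]-\mathbb E_Q[t_F(W',u_v)\mid G]\big\|_*\le C\delta.\tag{13}$$

Apply (13) to an isolated root together with one, and then two, paths of length $m\le M$. The rooted densities are $w_m$ and $w_m^2$. Expanding the square gives
$$\mathbb E\,\mathbb E_Q\big[(w_m(W')-w_m(W))^2\mid G\big]\le C\delta.$$
Let $\hat w=(w_m(W))_{m\le M}$, and let $\zeta(G)$ be the posterior probability that $W'$ is not compatible with $\hat w$. By Chebyshev's inequality, $\mathbb E\zeta^2\le\mathbb E\zeta\le C^M\delta$.

Use Lemma 2 for the class $\mathcal W_{\eta/2}$ and this $\hat w$. The same polynomial $P_t$ then serves for $W$ and for every compatible $W'$. On all other graphons it is bounded by its weight. Summing (13) over its terms gives, for $|t|\le M/C$,
$$\|\mathcal F\pi_v(t)-\mathcal F\pi'_v(t)\|_*\le Ce^{-M/C}+C^M\sqrt\delta\le Ce^{-M/C},$$
provided $\gamma$ is small. Lemma 1 now proves 1). Replacing $P_t$ with $f_M$ and with $f_{\lfloor M/2\rfloor}^2$ proves 2).

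For 3), let $\hat\pi_v$ be any estimators. Put $\hat\mu=N^{-1}\sum_v\hat\pi_v$ and $\bar\pi=N^{-1}\sum_v\pi_v$. Averaging optimal couplings gives
$$D(\hat\mu,\bar\pi)^2\le\frac1N\sum_vD(\hat\pi_v,\pi_v)^2.$$
The measure $\bar\pi$ is the conditional expectation of the empirical law of $N$ independent draws from $\mu_W$. Hence $\mathbb E|\mathcal F\bar\pi(t)-\mathcal F\mu_W(t)|^2\le1/N$ for all $t$. Letting $k\to\infty$ in Lemma 1 gives $\mathbb E\,D(\bar\pi,\mu_W)^2\le CN^{-1/2}$.

The graphons of Section 4.3 satisfy Assumption 2. The worst-case root mean square error of the $\hat\pi_v$ is therefore at least $r(N,d)/C-CN^{-1/4}$. For $d\le\log N$ we have $r(N,d)\ge1/(C\log N)$, so the second term is negligible. ∎

Let $m_v$ and $m'_v$ be the means of $\pi_v$ and $\pi'_v$.

**Corollary 1 (Scoring and selecting nodes).** *In the setting of Theorem 2, the scores $m_v'$ have average squared error within $Ce^{-\ell/C}$ of the smallest error achievable with knowledge of $W$. For every $k$, the $k$ nodes with the highest scores have expected total centrality within $CNe^{-\ell/C}$ of the best selection of $k$ nodes made with knowledge of $W$.*

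*Proof.* The oracle's best scores are $m_v$, and the excess squared error equals $\|m'_v-m_v\|_*^2$. Its best selection maximizes the sum of the $m_v$. Maximizing the sum of the $m'_v$ instead loses at most $\sum_v|m'_v-m_v|$. Both quantities are bounded by part 2) of Theorem 2. ∎

## 6 Centralities that can be inferred

Dependence on trees is also necessary for estimation from very sparse graphs. Let $\Theta$ map the graphons $W\ge\eta$ into a metric space, continuously in the cut distance [19]. The example to keep in mind is the law of an arbitrary centrality function.

**Theorem 3 (Characterization).** *The following are equivalent.*

1) *$\Theta(W)=\Theta(W')$ whenever $t_T(W)=t_T(W')$ for every tree $T$.*

2) *$\Theta$ has a uniformly consistent estimator along every sequence with $d\ge N^{-o(1)}$.*

3) *$\Theta$ has a consistent estimator at every fixed $d>0$.*

Graphons with equal tree densities are called fractionally isomorphic [20]. They are known to generate the same local branching process [21]. The proof below compares the laws of the entire graphs.

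*Proof.* Assume 1). The class is compact in the cut distance, and tree densities are continuous [19]. Hence for each $\varepsilon>0$ there are $m$ and $\delta>0$ with the following property: if two graphons have densities within $2\delta$ on all trees with at most $m$ edges, their values of $\Theta$ are within $\varepsilon$. Output $\Theta(\hat W)$ for any $\hat W\ge\eta$ whose densities match these empirical tree densities within $\delta$. Since $\Gamma_m\to0$, the true graphon qualifies with probability tending to one, uniformly. Letting $\varepsilon$ decrease slowly proves 2), and 2) implies 3).

Now assume 3), and let $W,W'$ have equal tree densities. By [20, Theorem 1.2 and Claim 5.7], there is a $\sigma$-algebra $\mathcal C$ such that
$$U:=\mathbb E[W\mid\mathcal C\times\mathcal C]=\mathbb E[W\mid\mathcal B\times\mathcal C],$$
where $\mathcal B$ is the Borel $\sigma$-algebra. There is a corresponding graphon $U'$ for $W'$, and $U,U'$ generate the same random graphs.

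Let $\sigma_i$ be the image of $u_i$ in the quotient by $\mathcal C$. Apply (9) with these labels and this $U$, and average over $\sigma$. The chi-square divergence between the graph laws of $W$ and $U$ is at most $\mathbb Ee^{dS}-1$, where $S=N^{-1}\sum_{i<j}X_{ij}$.

The pairs $(u_i,u_i')$ are independent and identically distributed. For $\kappa\le1/2$ we have $|X_{ij}|\le2/\eta$, and the displayed identity gives $\mathbb E[X_{ij}\mid u_i,u_i']=0$. For such a bounded degenerate U-statistic, $\Pr[|S|>s]\le Ce^{-s/C}$ uniformly in $N$ [22, Proposition 2.3]. The divergence is thus at most $Cd$ for small $d$, and likewise for $W'$ and $U'$.

For a sufficiently small fixed $d$, the graph laws of $W$ and $W'$ therefore stay within $1/2$ in total variation. A consistent estimator forces $\Theta(W)=\Theta(W')$. ∎

For example, the law of the triangle centrality $\iint W(x,y)W(y,z)W(z,x)\,dy\,dz$ cannot be estimated at small constant degree. It distinguishes a constant graphon from a symmetric two-block graphon with the same degree, although their tree densities agree.

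## 7 Discussion and Future Work

The four centrality functions of [1] have the same statistical difficulty at every sparsity, and they remain estimable where the graphon is not. The procedure proposed in [1], fitting a model and computing centralities from it, is also justified in its Bayesian form. It returns the oracle's assessment of a typical node without any guarantee that the fitted model is correct.

Several questions remain. First, we do not know whether the posterior in Definition 1 can be approximated efficiently. Second, the optimal node-level rate for $d\gg\log N$ is not determined here. Third, our proofs use boundedness of the graphon, and heavy-tailed degrees may change the rates.

## Appendix A: Omitted proofs

### Proof of Lemma 1

Map $[-B,B]$ affinely onto $[0,\pi]$, and let $x(s),y(s)$ be the quantile functions of $\mu,\nu$. Let $O_+$ be the union of the nonempty open intervals $(y(s),x(s))$. Let $O_-$ be the union of the nonempty intervals $(x(s),y(s))$. These sets are disjoint: a point in both would give $x(s')<x(s)$ and $y(s)<y(s')$, contradicting monotonicity.

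Define $f$ by $f(0)=0$ and $f'(z)=\operatorname{dist}(z,O_+^c)-\operatorname{dist}(z,O_-^c)$. Then $f(x(s))-f(y(s))\ge(x(s)-y(s))^2/4$, so
$$D(\mu,\nu)^2\le4\int f\,d(\mu-\nu).$$
Since $f'(0)=f'(\pi)=0$, the even $2\pi$-periodic extension of $f$ satisfies $|f''|\le2$. Its cosine coefficients $a_j$ therefore satisfy $\sum_jj^4a_j^2\le C$.

By Jackson's theorem, a de la Vallée Poussin mean of $f$ of degree at most $k$ approximates $f$ uniformly within $Ck^{-2}$ [23]. Its coefficients are at most $|a_j|$ in absolute value. By Cauchy–Schwarz, its integral against $\mu-\nu$ is at most $C\|\mu-\nu\|_k$. This proves the first claim. The second follows from $\|\hat\mu-\mu\|_k\le2\|\mu-y\|_k$. ∎

### Proof of Lemma 4

Let $\mathbf A$ be the adjacency matrix on $V_1$ divided by $n\kappa$. Vectors carry the inner product $\langle\mathbf x,\mathbf y\rangle=n^{-1}\sum_ix_iy_i$ and its norm. For a function $h$, write $\mathbf h=(h(u_i))_{i\in V_1}$.

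For the centralities in the table, form $\mathbf M$ from $\mathbb M$ by replacing $\mathbb W$ with $\mathbf A$ and $\mathbb D$ with $\operatorname{diag}(\mathbf{A1})$. Put $\hat{\mathbf g}=b\mathbf M^{-1}\mathbf1$. For eigenvector centrality, put $\hat{\mathbf g}=\hat{\boldsymbol\varphi}/\hat\lambda$, where $\hat\lambda$ is the largest eigenvalue of $\mathbf A$ and $\hat{\boldsymbol\varphi}\ge0$ is a corresponding unit eigenvector. Set $\hat{\mathbf g}=0$ when these expressions are undefined. Obtain $\xi$ by clipping $\hat{\mathbf g}$ to $[-2B_0,2B_0]$.

*Step 1: Residuals.* Let $\mathbf r(h)=\mathbf{Ah}-((\mathbb Wh)(u_i))_i$. For nonrandom functions $h,h'$ bounded by a constant,
$$\mathbb E\|\mathbf r(h)\|^4\le Cd^{-2},\qquad\mathbb E\langle\mathbf h',\mathbf r(h)\rangle^2\le C/N.\tag{14}$$
Indeed, given $u_i$, the $i$th coordinate of $\mathbf r(h)$ is, up to $O(1/N)$, a centered sum of independent terms bounded by $C/d$, with total variance at most $C/d$. Its fourth moment is at most $Cd^{-2}$, which gives the first bound.

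For the second, the variance given $u$ is at most $C/(Nd)$. The conditional mean is, up to $O(1/N)$, a bounded U-statistic of mean zero, whose variance is at most $C/N$.

*Step 2: A good event.* For large $C_0$, the following event $\mathcal G$ has probability at least $1-C/N$:

- for Katz centrality, $\alpha\lambda_{\max}(\mathbf A)\le1-\eta/2$;
- for PageRank, $\min_i(\mathbf{A1})_i\ge\eta/2$;
- for eigenvector centrality, $\lambda_2(\mathbf A)\le\lambda-\eta/2$.

The PageRank statement is a Chernoff bound. For the other two, fix $\delta>0$ and let $\mathbf P_U=(U(u_i,u_j)/n)_{i,j}$ for a symmetric kernel $U$. Given $u$, the matrix Bernstein inequality [24] bounds $\Pr[\|\mathbf A-\mathbb E[\mathbf A\mid u]\|>\delta]$ by $2n\exp(-n\kappa\delta^2/(2+\delta))$. Also, $\mathbb E[\mathbf A\mid u]$ is within $1/n$ of $\mathbf P_W$.

We claim that if $|U|\le1$ and the spectrum of its operator $\mathbb U$ has top $\lambda_*\in[0,1]$, then $\lambda_{\max}(\mathbf P_U)\le\lambda_*+\delta$ with probability at least $1-C_\delta/N$. Consider the nonnegative polynomial
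$$P(z)=z^4\Big(\frac{1+z}{1+\lambda_*+\delta}\Big)^{2k}.$$
For $k$ depending only on $\delta$, we have $\operatorname{tr}P(\mathbb U)\le(2/(2+\delta))^{2k}\le\delta^4/2$. A violation of the claim forces $\operatorname{tr}P(\mathbf P_U)\ge\delta^4$. For $j\ge4$, the trace of $\mathbf P_U^j$ is a bounded V-statistic, with mean square distance $O_j(1/N)$ from $\operatorname{tr}\mathbb U^j$. Chebyshev's inequality proves the claim.

For Katz centrality, apply the claim to $W$. For eigenvector centrality, apply it to $\eta(W-\lambda\varphi\otimes\varphi)$ and use interlacing under a rank-one perturbation.

Put $\varepsilon^2=d^{-2}+N^{-1}$, and call $Z$ *small* if $\mathbb E[Z^21_{\mathcal G}]\le C\varepsilon^2$. By (14), all variables $\|\mathbf r(h)\|\,\|\mathbf r(h')\|$ and $\langle\mathbf h',\mathbf r(h)\rangle$ are small. We show next that, for every nonrandom $f$ with $|f|\le1$,
$$\langle\mathbf f,\hat{\mathbf g}-\mathbf g\rangle\quad\text{and}\quad\|\hat{\mathbf g}-\mathbf g\|^2\quad\text{are small.}\tag{15}$$
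For degree centrality both vanish.

*Step 3: Katz centrality and PageRank.* On $\mathcal G$, the symmetric matrix $\mathbf M$ satisfies $\|\mathbf M^{-1}\|\le C$. For PageRank this follows from $\mathbf M\succeq(1-\beta)\operatorname{diag}(\mathbf{A1})$.

Let $h=\mathbb M^{-1}f$, which is bounded by (3). Put $\mathbf s=b\mathbf1-\mathbf{Mg}$ and $\mathbf s'=\mathbf f-\mathbf{Mh}$. Then $\mathbf s'$ equals $\alpha\mathbf r(h)$ for Katz centrality and $\beta\mathbf r(h)-\operatorname{diag}(\mathbf h)\mathbf r(1)$ for PageRank. The same formulas with $g$ in place of $h$ give $\mathbf s$. Now
$$\hat{\mathbf g}-\mathbf g=\mathbf M^{-1}\mathbf s,\qquad\langle\mathbf f,\hat{\mathbf g}-\mathbf g\rangle=\langle\mathbf h,\mathbf s\rangle+\langle\mathbf s',\mathbf M^{-1}\mathbf s\rangle,$$
and (15) follows.

*Step 4: Eigenvector centrality.* Write $\boldsymbol\varphi=\tau\hat{\boldsymbol\varphi}+\mathbf e$, with $\tau\ge0$ and $\mathbf e\perp\hat{\boldsymbol\varphi}$. The residual $\mathbf r=\mathbf r(\varphi)$ has the orthogonal decomposition
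$$\mathbf r=\tau(\hat\lambda-\lambda)\hat{\boldsymbol\varphi}+(\mathbf A-\lambda)\mathbf e.$$
On $\mathcal G$ this gives $\|\mathbf e\|\le2\|\mathbf r\|/\eta$. Hence both
$$\tau^2-1=\|\boldsymbol\varphi\|^2-1-\|\mathbf e\|^2\qquad\text{and}\qquad\tau^2(\hat\lambda-\lambda)=\langle\boldsymbol\varphi-\mathbf e,\mathbf r\rangle$$
are small. After removing from $\mathcal G$ an event of probability at most $C\varepsilon^2$, we have $\tau\ge1/2$ and $\hat\lambda\ge\eta/2$. Then $\tau-1$ and $\hat\lambda-\lambda$ are small.

By the spectral gap, $f=\langle f,\varphi\rangle\varphi+(\mathbb W-\lambda)h$ for some $h$ with $\|h\|\le1/\eta$. Solving this identity for $\lambda h$ shows that $\|h\|_\infty\le C$. Therefore
$$\langle\mathbf f,\mathbf e\rangle=\langle f,\varphi\rangle\|\mathbf e\|^2+\langle\mathbf h,\mathbf r\rangle-\tau(\hat\lambda-\lambda)\langle\mathbf h,\hat{\boldsymbol\varphi}\rangle-\langle\mathbf r(h),\mathbf e\rangle$$
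is small. Finally,
$$\hat{\mathbf g}-\mathbf g=\Big(\frac1{\tau\hat\lambda}-\frac1\lambda\Big)\boldsymbol\varphi-\frac{\mathbf e}{\tau\hat\lambda}.$$
The first coefficient is both small and bounded on $\mathcal G$, so (15) follows.

*Step 5: Clipping.* A coordinate is clipped only if $|\hat g_i-g(u_i)|\ge B_0\ge1$. Hence $|\xi_i-\hat g_i|\le|\hat g_i-g(u_i)|^2$ for every $i$. By (15), $\langle\mathbf f,\xi-\mathbf g\rangle$ is small. It is also bounded, and $\Pr[\mathcal G^c]\le C\varepsilon^2$, so its second moment is at most $C\varepsilon^2$.

For $f=W(x,\cdot)$ we have
$$\tilde c(x)-c_W(x)=\langle\mathbf f,\xi-\mathbf g\rangle+\big(\langle\mathbf f,\mathbf g\rangle-\langle f,g\rangle\big).$$
The last term is a centered average of $n$ bounded independent variables. Integrating the second moment over $x$ proves the lemma. ∎

## References

[1] M. Avella-Medina, F. Parise, M. T. Schaub, and S. Segarra, "Centrality measures for graphons: Accounting for uncertainty in networks," *IEEE Trans. Netw. Sci. Eng.*, vol. 7, 2020. arXiv:1707.09350.

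[2] K. Dasaratha, "Distributions of centrality on networks," *Games Econ. Behav.*, vol. 122, 2020.

[3] O. Klopp, A. B. Tsybakov, and N. Verzelen, "Oracle inequalities for network models and sparse graphon estimation," *Ann. Statist.*, vol. 45, 2017.

[4] C. Borgs, J. T. Chayes, H. Cohn, and S. Ganguly, "Consistent nonparametric estimation for heavy-tailed sparse graphs," *Ann. Statist.*, vol. 49, 2021.

[5] E. Mossel, J. Neeman, and A. Sly, "Reconstruction and estimation in the planted partition model," *Probab. Theory Related Fields*, vol. 162, 2015.

[6] P. J. Bickel, A. Chen, and E. Levina, "The method of moments and degree distributions for network models," *Ann. Statist.*, vol. 39, 2011.

[7] R. Lunde and S. N. Lahiri, "Uniform central limit theorems for degree distributions of sparse graphon models," arXiv:2611.06892, 2026.

[8] R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade, "Maximum likelihood estimation for learning populations of parameters," *ICML*, 2019.

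[9] Z. Miao, W. Kong, R. K. Vinayak, W. Sun, and F. Han, "Fisher-Pitman permutation tests based on nonparametric Poisson mixtures with application to single cell genomics," arXiv:2106.03022, 2021.

[10] H. Robbins, "An empirical Bayes approach to statistics," *Proc. Third Berkeley Symp.*, 1956.

[11] W. Jiang and C.-H. Zhang, "General maximum likelihood empirical Bayes estimation of normal means," *Ann. Statist.*, vol. 37, 2009.

[12] B. Kang, Y. Polyanskiy, and A. Teh, "Function estimation in the empirical Bayes setting," arXiv:2601.18689, 2026.

[13] N. Ignatiadis and S. Kankanala, "Compound decisions and empirical Bayes via Bayesian nonparametrics," arXiv:2602.20115, 2026.

[14] S. Suwan, D. S. Lee, R. Tang, D. L. Sussman, M. Tang, and C. E. Priebe, "Empirical Bayes estimation for the stochastic blockmodel," *Electron. J. Stat.*, vol. 10, 2016.

[15] E. Rio, "Upper bounds for minimal distances in the central limit theorem," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 45, 2009.

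[16] C. Musco, C. Musco, L. Rosenblatt, and A. V. Singh, "Sharper bounds for Chebyshev moment matching, with applications," *COLT*, 2025.

[17] S. Janson, T. Łuczak, and A. Ruciński, *Random Graphs*. Wiley, 2000.

[18] V. Arvind and V. Raman, "Approximation algorithms for some parameterized counting problems," *ISAAC*, 2002.

[19] L. Lovász, *Large Networks and Graph Limits*. AMS, 2012.

[20] J. Grebík and I. Rocha, "Fractional isomorphism of graphons," *Combinatorica*, vol. 42, 2022. arXiv:1909.04122.

[21] J. Hladký, E. K. Hng, and A. M. Limbach, "Graphon branching processes and fractional isomorphism," preprint, 2024.

[22] M. A. Arcones and E. Giné, "Limit theorems for U-processes," *Ann. Probab.*, vol. 21, 1993.

[23] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[24] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
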